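# What Nested Inference Can Encode

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine which nonlinear functions of unknown expectations a probabilistic program can represent exactly by sampling from nested queries, when each query makes a bounded number of calls. They are the functions that extend holomorphically, with polynomial growth, to a complex sector. The angle of the sector gives a sharp threshold: with $D$ nested layers making $k_1,\dots,k_D$ calls, the critical angle is $\pi/(2^{D-1}k_1\cdots k_D)$, however many expectations are involved. Thus the logarithm in Bayesian experimental design needs one nested query making one call, while a hard decision threshold is impossible at every depth. We also characterize the functions that can be represented without negative values. Finally, we show that one nested layer always suffices for finitely many expectations, but that black-box problems with $D$ layers of non-polynomial nonlinearities need $D$ layers of queries.

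## 1 INTRODUCTION

Many probabilistic programming systems let one query draw from the conditional distribution of another (Goodman et al., 2008). This is the standard way to model agents who reason about each other (Stuhlmüller and Goodman, 2014). Rainforth (2018) calls it ***nested inference*** and separates it from the use of ***estimates as variables***, where a program obtains an inner expectation as a number and applies any function to it.

Rainforth argues that nested inference is the weaker construct. Its one source of nonlinearity is division by a partition function, so it should reach only some nested estimation problems. That class is left unidentified, and Bayesian experimental design, which involves a logarithm, is offered as the example of the stronger construct. We ask which nonlinearities nested inference can encode, and what each further layer adds.

To isolate the effect of nesting, we bound the number of calls in each execution of a query. This holds for loop-free programs and for all the nested inference examples of Rainforth (2018). Without a bound, loops alone can already reproduce a large class of continuous functions of a coin's bias (Keane and O'Brien, 1994).

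We find that the answer depends on one number attached to the function, the angle of the widest complex sector in which it is well behaved, and one number attached to the program,

$$K=2^{D-1}k_1\cdots k_D, \tag{1}$$

where $k_d$ limits the calls made at layer $d$. An encoding exists if the angle exceeds $\pi/K$ and does not exist if it is smaller. An extra layer that makes a single call is therefore worth as much as doubling the calls of an existing layer.

We then characterize the encodings that can serve as weights in another query, and use them to find the exact depth needed for repeatedly nested expectations. All results concern the distributions that programs define. They make no claim about the cost of inference.

## 2 BACKGROUND

### 2.1 NESTED QUERIES

A query makes random choices, multiplies the weight of its trace by nonnegative factors, and returns a value. Normalizing the weights by the partition function gives its conditional distribution. In Anglican, `conditional` makes this distribution available to other queries. We always give it its intended, exact meaning.

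If every measurable function is a primitive, a fully specified inner query can be replaced by its answer (cf. Staton, 2017). Expressiveness must therefore be measured against something the program does not know, which here will be the distribution of a simulator. Sharma and Roy (2019) eliminate normalization in a different way, by adding a primitive for limits of Markov chains. Work on nested Monte Carlo (Rainforth et al., 2018; Syed and Wang, 2023; Şen et al., 2026) takes the nonlinearities as given and studies the cost of estimation.

### 2.2 FUNCTIONS OF AN UNKNOWN MEAN

The closest earlier results concern Bernoulli factories, which turn a coin of unknown bias $p$ into one of bias $f(p)$. Mossel and Peres (2005) show that reading fixed-length blocks of tosses until one is accepted yields exactly the rational functions over $\mathbb Q$ that map $(0,1)$ into itself. In our terms, this is a single query with hard conditioning. Nacu and Peres (2005) relate real analyticity to factories whose unbounded running time has exponential tails.

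Jacob and Thiery (2015) replace the coin by an arbitrary nonnegative variable $X$, as we do. They show that a nonnegative unbiased estimator of $f(\mathbb EX)$ can then exist only for nondecreasing $f$. Their algorithms have no conditioning. To our knowledge, no characterization is known for nested conditional distributions.

## 3 ENCODING A NONLINEARITY

### 3.1 MOTIVATING EXAMPLE

Expected information gain involves $\mathbb E[\log\gamma(y)]$, where $\gamma(y)$ is the marginal likelihood of an outcome $y$ under a design $d$. Consider the following program.

```clojure
(defquery inner [t y d]
 (let [c (sample (bernoulli t))]
  (when (= c 1)
   (observe (lik (sample (prior)) d) y))
  c))

(defm log-marg [y d]
 (let [t (sample (uniform-continuous 0 1))
       c (sample ((conditional inner) t y d))]
  (/ (- c t) (* t (- 1 t)))))
```

The inner query returns $1$ with probability $t\gamma/(t\gamma+1-t)$, so the output $R$ of `log-marg` satisfies

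$$\mathbb E[R]=\int_0^1\frac{\gamma-1}{t\gamma+1-t}\,dt=\log\gamma .$$

Similarly, $\mathbb E|R|=\frac{\gamma+1}{\gamma-1}\log\gamma\le2+|\log\gamma|$, so we may average over $y$ whenever $\log\gamma(y)$ is integrable. Experimental design is thus a nested inference problem. The identity itself is path sampling (Gelman and Meng, 1998) along a mixture path.

### 3.2 FORMALIZATION

Let $X\in[0,\infty)^m$ have an unknown law $\mu$. We call $\mu$ *admissible* if $\gamma=\mathbb E[X]$ lies in $(0,\infty)^m$. A *draw* returns an independent copy of $X$.

A ***bounded program*** of depth $D$ has queries at layers $0,\dots,D$. Each execution at layer $d$ makes at most $k_d\ge1$ *calls*. A call is a draw or, if $d<D$, an independent sample from the conditional distribution of a query at layer $d+1$. Calls and their inputs may be chosen adaptively. Queries may use any measurable functions and probability kernels that do not depend on $\mu$. Their partition functions must lie in $(0,\infty)$ for every input and every admissible $\mu$.

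Layer $0$ does no conditioning and returns a real number $R$. A program that conditions at the top is covered by adding a layer above it. The program ***encodes*** $f:(0,\infty)^m\to\mathbb R$ if $R$ is integrable and

$$\mathbb E[R]=f(\gamma)\qquad\text{for every admissible }\mu .$$

For $D\ge1$, we call the number $K$ in (1) the program's ***gain***. It does not involve $k_0$.

We describe $f$ in logarithmic coordinates by $F(w)=f(e^{w_1},\dots,e^{w_m})$. Define

$$\|t\|=\max(0,t_1,\dots,t_m)-\min(0,t_1,\dots,t_m),\qquad T_\theta=\{w\in\mathbb C^m:\|\operatorname{Im}w\|<\theta\}.$$

On $T_\theta$, the arguments of $1,\gamma_1,\dots,\gamma_m$ differ by less than $\theta$. The ***aperture*** $\theta(f)\in[0,\infty]$ is the supremum of those $\theta>0$ for which $F$ extends holomorphically to $T_\theta$ with

$$|F(w)|\le Ce^{A\|\operatorname{Re}w\|} \tag{2}$$

for some $A,C\ge0$. It is zero if there is no such $\theta$. Condition (2) says that $f$ grows at most polynomially in the $\gamma_j$ and their reciprocals.

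### 3.3 ENCODING REQUIREMENTS

We can now state the main result. Appendix A contains all proofs.

**Theorem 1.** *Fix $m,D\ge1$ and call limits $k_1,\dots,k_D$ with gain $K$.*

*(a) If a program with these limits, and any $k_0$, encodes $f$, then $\theta(f)\ge\pi/K$.*

*(b) If $\theta(f)>\pi/K$, then such a program encodes $f$, and its output has finite variance for every admissible $\mu$. If (2) holds on $T_\theta$ for some $\theta>\pi/K$, one can take $k_0\le6+4A/K$.*

Neither the threshold nor the bound on $k_0$ involves $m$, and $X$ needs no moment beyond its mean. The theorem does not decide the boundary case $\theta(f)=\pi/K$.

Informally, a partition function is a positive combination of trace densities. At complex parameters it cannot vanish until their arguments spread over an angle $\pi$. Multiplying $k$ densities widens this spread by a factor of up to $k$. Normalization can rotate different calls in opposite directions, which gives the next layer a further factor of two. Part (b) shows that these possible zeros are the only obstruction besides growth.

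The following examples use $\sigma(x)=1/(1+e^{-x})$ and $\beta,\kappa>0$.

| $f$ | $\theta(f)$ | Gain required |
|---|---|---|
| $\log\gamma$, $\ \gamma^\alpha$, $\ \sum_j\gamma_j\log\gamma_j$ | $\infty$ | $K=1$ suffices |
| $e^{-\gamma}$ | $\pi/2$ | $K=3$ suffices, $K=1$ does not |
| $1/(1+\gamma^\beta)$ | $\pi/\beta$ | $K>\beta$ suffices, $K<\beta$ does not |
| $\sigma(\kappa(\gamma-1))$ | $\arctan(\pi/\kappa)$ | $K\sim\kappa$ as $\kappa\to\infty$ |
| $\max(\gamma,1)$, $\ \mathbb 1\{\gamma>1\}$, $\ e^\gamma$ | $0$ | no encoding |

### 3.4 THE VALUE OF A LAYER

Theorem 1 determines the price of flattening a program to within one call.

**Corollary 1.** *A function is encoded by some bounded program if and only if its aperture is positive. Anything encoded with gain $K$ is also encoded at depth one with $k_1=K+1$. For every choice of inner call limits, some function encoded with those limits needs $k_1\ge K$ at depth one.*

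The gain also governs approximation. Rainforth (2018, Appendix E) notes that a realistic poker player would compare a winning probability with the pot odds. We can say how closely nested inference can imitate this player.

**Corollary 2.** *Let $X$ be a coin of unknown bias $p\in(0,1)$, and fix $c\in\mathbb R$ and $\delta>0$. Suppose the query at layer $1$ must report whether $\operatorname{logit}p\ge c+\delta$ or $\operatorname{logit}p\le c-\delta$. Over programs with given inner call limits, the infimum of its worst-case error probability is $1/(1+e^{K\delta})$.*

With one call per layer, this error falls doubly exponentially in the depth.

## 4 NONNEGATIVE ENCODINGS

An encoding can be used as a weight in another query only if $R\ge0$. This is a real restriction, and it also has an exact description.

**Theorem 2.** *For $f:(0,\infty)^m\to(0,\infty)$, the following are equivalent.*

1. *Some bounded program encodes $f$ with $R\ge0$.*
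2. *Some bounded program of depth one does so.*
3. *$F$ extends holomorphically to some $T_\theta$, $\theta>0$, with $\operatorname{Re}F>0$.*

For example, $1/\gamma$ and $\log(1+\gamma)$ qualify. The first is decreasing, so it is out of reach without conditioning even with unboundedly many draws (Jacob and Thiery, 2015). By contrast, $e^{-\gamma}$ can be encoded only with negative outputs, because its argument is unbounded in every sector.

Suppose an agent chooses among finitely many actions with probabilities proportional to functions satisfying Theorem 2. We can model the agent exactly by drawing an action uniformly and weighting it by the corresponding $R$.

## 5 REPEATED NESTING

Corollary 1 concerns finitely many unknown expectations. In repeated nested estimation, each simulated history brings a new one. For a scalar $X\ge0$, let

$$\gamma_D=\mathbb E\big[X\mid y^{(0:D-1)}\big],\qquad \gamma_d=\mathbb E\big[f_d(\gamma_{d+1})\mid y^{(0:d-1)}\big]\quad(0\le d<D).$$

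The target is $\gamma_0$. A simulator is admissible if every $\gamma_d$ lies in $(0,\infty)$ at every history.

We treat the simulator as a black box, and the program starts with a handle to the empty history. A draw now takes a handle and returns a fresh handle to a random one-step extension of that history. For a complete history it returns a sample of $X$. Handles may be reused, passed to queries and returned from them, but they reveal only the length of the history.

**Theorem 3.** *Let $D\ge1$, and let $f_0,\dots,f_{D-1}:(0,\infty)\to(0,\infty)$ satisfy the conditions of Theorem 2. Then some bounded program of depth $D$ has $\mathbb E[R]=\gamma_0$ for every admissible simulator. If no $f_d$ is a polynomial, no bounded program of smaller depth does so, even if its outermost query may condition.*

For these nonlinearities, estimates as variables can be replaced by nested inference layer for layer, and no bounded increase in the number of calls removes a layer.

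## 6 CONCLUSIONS

Bounded nested inference encodes precisely the functions of positive aperture, and the aperture fixes the gain required. This includes logarithms, powers and entropies, and excludes maxima and thresholds. For finitely many unknown expectations, depth gives an exponential saving in calls but no new functions. For repeatedly nested black-box expectations, every layer adds expressive power.

## A PROOFS

### A.1 COMPLEX TRACE DENSITIES

The first lemma uses the fact that nonzero vectors in an angle below $\pi$ cannot sum to zero, a standard device for partition functions (Barvinok, 2016). We also use the Borel–Carathéodory inequality: if $\phi$ is holomorphic on $|\zeta|<\varrho$, where $\varrho>1$, with $\phi(0)=0$ and $\operatorname{Im}\phi\le M$, then $|\phi(\zeta)|\le2M/(\varrho-1)$ for $|\zeta|\le1$.

Fix an admissible $\mu^*$ and a measurable partition of $[0,\infty)^m$ into $n$ cells. For $s\in\mathbb R^n$, let $\mu_s$ be proportional to $e^{s_j}\mu^*$ on cell $j$. Each $\mu_s$ is admissible. Write

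$$\operatorname{osc}t=\max_jt_j-\min_jt_j,\qquad S_K=\{s\in\mathbb C^n:K\operatorname{osc}(\operatorname{Im}s)<\pi\}.$$

**Lemma 1.** *Suppose a program has gain $K$ and $\mathbb E_{\mu^*}|R|<\infty$. Then $M(s)=\mathbb E_{\mu_s}[R]$ extends holomorphically to $S_K$. For real $s,t$ with $K\operatorname{osc}t\le r\pi$ and $0<r<1$,*

$$|M(s+it)|\le\mathbb E_{\mu^*}|R|\,\exp\Big\{k_0\Big(K\operatorname{osc}s+\frac{2\pi r}{1-r}\Big)\Big\}. \tag{3}$$

*If $R\ge0$ and $M(0)>0$, then $\operatorname{Re}M>0$ on $S_{2k_0K}$.*

*Proof.* Call $g$ *$J$-regular* if it is holomorphic on $S_J$, real on $\mathbb R^n$, zero at the origin, and satisfies $|\operatorname{Im}g(s)|\le J\operatorname{osc}(\operatorname{Im}s)$. Such a function obeys

$$|g(s+it)|\le J\operatorname{osc}s+\frac{2\pi r}{1-r}\qquad\text{when }J\operatorname{osc}t\le r\pi. \tag{4}$$

Indeed, at real points $\partial_vg(s)=\lim_{\epsilon\to0}\operatorname{Im}g(s+i\epsilon v)/\epsilon$, which gives $|g(s)|\le J\operatorname{osc}s$. The second term comes from applying Borel–Carathéodory to $g(s+\zeta t)-g(s)$ on $|\zeta|<1/r$.

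Include in the trace $x$ of a query the traces of all its calls. For a fixed input, let $P_s$ be its normalized trace law under $\mu_s$. Put $K_d=2^{D-d}k_d\cdots k_D$. We claim that at layer $d\ge1$ we have $P_s(dx)=e^{\ell(s;x)}P_0(dx)$, where every $\ell(\cdot;x)$ and every difference $\ell(\cdot;x)-\ell(\cdot;x')$ is $K_d$-regular.

We use backward induction. The weight of a given trace does not depend on $s$, so $P_s(dx)\propto e^{u(s;x)}P_0(dx)$, with $u$ as follows.

* At layer $D$, pad the query to make exactly $k_D$ draws. If they land in cells $j_1,\dots,j_{k_D}$, take $u=\sum_ls_{j_l}$. Then $\operatorname{Im}u(s+it;x)$ lies in $I(t)=[k_D\min_jt_j,\ k_D\max_jt_j]$. A single draw is the special case $k_D=1$ with no weights.
* At layer $d<D$, take $u$ to be the sum of the functions $\ell$ of the calls, at the inputs recorded in $x$. There are at most $k_d$ terms, each $K_{d+1}$-regular. Hence $\operatorname{Im}u(s+it;x)$ lies in $I(t)=[-\frac12K_d\operatorname{osc}t,\ \frac12K_d\operatorname{osc}t]$.

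In both cases $I(t)$ has length $K_d\operatorname{osc}t$. Also, $u$ is locally bounded on $S_{K_d}$ uniformly in $x$, directly in the first case and by (4) in the second. Thus

$$Z(s)=\int e^{u(s;x)}P_0(dx)$$

is holomorphic on $S_{K_d}$. Its integrand has arguments in an interval of length below $\pi$. So $Z(s+it)$ is nonzero and has an argument in $I(t)$.

Since $S_{K_d}$ is convex, $Z$ has a holomorphic logarithm that is real on $\mathbb R^n$. Continuity along the segment from $s$ to $s+it$ gives $\operatorname{Im}\log Z(s+it)\in I(t)$. Therefore $\ell=u-\log Z$ satisfies the claim.

At layer $0$ there is no normalization, so $M(s)=\mathbb E_{\mu^*}[Re^{u(s;x)}]$, where $u$ is a sum of at most $k_0$ functions that are $K$-regular. Now (4) gives holomorphy and (3). On $S_{2k_0K}$ we have $|\operatorname{Im}u|<\pi/2$, which gives the last assertion. ∎

### A.2 PROOF OF THEOREM 1(a)

To control growth, we obtain every mean by tilting one fixed law. Let $\mu^*$ put mass $2/3$ at the origin and mass $4^{-l}/m$ at $2^le_j$ for $l\ge1$ and $1\le j\le m$, where $e_j$ is the $j$th unit vector. Each coordinate has mean $1/m$.

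Let $B$ be a large power of two. For $\gamma_j=e^{w_j}$ with $|w_j|<\frac12\log B$, define

$$\mu_{B,\gamma}=\frac{\mu^*}B+\sum_jq_j\delta_{Be_j}+\Big(1-\frac1B-\sum_jq_j\Big)\delta_0,\qquad q_j=\frac{\gamma_j-1/(mB)}B .$$

This is a probability measure with mean $\gamma$. Its density with respect to $\mu^*$ is constant on each of $m+2$ cells. It equals $mB\gamma_j-1+1/B$ at $Be_j$, it equals $\frac32+O(B^{-1/2})$ at the origin, and it equals $1/B$ elsewhere.

The vector $s^B(w)$ of logarithms of these values extends holomorphically to $\max_j|\operatorname{Re}w_j|<\frac12\log B$. Uniformly on that set,

$$s^B(w)=\big(w_1+\log(mB),\ \dots,\ w_m+\log(mB),\ \log\tfrac32,\ -\log B\big)+O(B^{-1/2}).$$

Thus, for large $B$,

$$\operatorname{osc}(\operatorname{Im}s^B)\le\|\operatorname{Im}w\|+O(B^{-1/2}),\qquad \operatorname{osc}(\operatorname{Re}s^B)\le3\log B. \tag{5}$$

Fix $\theta<\pi/K$ and $r\in(K\theta/\pi,1)$, and apply Lemma 1 with this partition. For all $B\ge B_0$, the function $M(s^B(w))$ is holomorphic on the convex set

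$$U_B=\{w\in T_\theta:\max_j|\operatorname{Re}w_j|<\tfrac12\log B\}.$$

By (3) and (5), it is bounded there by $CB^{3k_0K}$, with $C$ independent of $B$. It equals $F$ at real points. By the identity theorem, these functions agree on overlaps and extend $F$ to $T_\theta$. Each $w\in T_\theta$ belongs to some $U_B$ with $B_0\le B\le\max(B_0,2e^{2\|\operatorname{Re}w\|})$, which proves (2). ∎

### A.3 GATES

Write $z=(z_0,\dots,z_m)=(1,\gamma)$. For probability vectors $a,b$ on $\{0,\dots,m\}$, let

$$L=\log\frac{a\cdot z}{b\cdot z}.$$

A *gate of slope $\beta$* is a query that takes $(a,b,v)$, with $v\in\mathbb R$, and returns a bit with mean $\sigma(\beta L-v)$.

**Lemma 2.** *The following hold, with constants that may depend on $\gamma$, $\beta$ and $\rho$, but not on $a$, $b$ or $\tau$.*

*(i) For $0<\rho<\beta$, one call to a gate of slope $\beta$ yields a nonnegative variable with mean $e^{\rho L}$. If $\rho<\beta/2$, its second moment is at most $C$.*

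*(ii) For real $\tau$, two calls yield a complex variable with mean $e^{i\tau L}$ and second absolute moment at most $Ce^{2\pi|\tau|/\beta}$.*

*(iii) Within the limits $k_1,\dots,k_D$, layer $1$ can be a gate of slope $K$ if $D=1$, and of any slope in $(0,K)$ if $D\ge2$.*

*Proof.* Draw $V$ from the Cauchy density $q$, and let $G,G'$ be independent outputs of the gate at $(a,b,V)$. Note that $|L|\le\|\log\gamma\|$.

(i) With $\alpha=\rho/\beta$, take

$$W=\frac{\sin\pi\alpha}{\pi}\,\frac{e^{\alpha V}G}{q(V)}.$$

Its mean follows from Euler's integral $\int e^{\alpha v}\sigma(x-v)\,dv=\pi e^{\alpha x}/\sin\pi\alpha$. Its second moment is a constant times $\int e^{2\alpha v}\sigma(\beta L-v)(1+v^2)\,dv$, which is bounded when $2\alpha<1$.

(ii) With $\xi=\pi\tau/\beta$, take

$$W=\frac{\sinh\xi}{\xi}\,\frac{e^{i\tau V/\beta}\,G(1-G')}{q(V)}.$$

Given $V$, the product $G(1-G')$ has mean $\sigma'(\beta L-V)$. The logistic density $\sigma'$ has characteristic function $\pi y/\sinh\pi y$, so $\mathbb E[W]=e^{i\tau L}$. The moment bound follows from $\sinh\xi/\xi\le e^{|\xi|}$ and the finite variance of $\sigma'$.

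(iii) At layer $D$, draw a fair bit and make $k_D$ draws $X^{(l)}$. If the bit is $1$, use weight $e^{-v}\prod_la\cdot(1,X^{(l)})$. Otherwise use weight $\prod_lb\cdot(1,X^{(l)})$. Return the bit. Its conditional log odds are $k_DL-v$.

Now suppose layer $d+1$ is a gate of slope $\beta$, and let $0<\rho<\beta$. At layer $d$, draw a fair bit. If it is $1$, weight by $e^{-v}$ times $k_d$ independent variables from (i). Otherwise weight by $k_d$ such variables with $a$ and $b$ exchanged. The expected weights are $e^{k_d\rho L-v}$ and $e^{-k_d\rho L}$, so returning the bit gives a gate of slope $2k_d\rho$. All partition functions are positive and finite, and induction completes the proof. ∎

### A.4 PROOF OF THEOREM 1(b)

We decompose $F$ into complex monomials and reduce each monomial to ratios of linear forms.

Let (2) hold on $T_\theta$ with $\theta>\pi/K$. By Lemma 2(iii), choose a gate of slope $\beta\in[3K/4,K]$ with $\pi/\beta<\theta$. Shrink $\theta$ if necessary so that $\theta\le2\pi/\beta$. Set

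$$\lambda=\beta/3,\qquad\eta=\lambda/(m+1),\qquad N=\lfloor A/\lambda\rfloor+2,\qquad w_0=0.$$

**Removing the growth.** Define

$$H(w)=\sum_{j,l=0}^me^{\lambda(w_j-w_l)}=\Big(\sum_je^{\lambda w_j}\Big)\Big(\sum_le^{-\lambda w_l}\Big).$$

On $T_\theta$, the arguments of the terms in each factor lie in an interval of length below $2\pi/3$. Each factor therefore has modulus at least half that of its largest term, giving $|H(w)|\ge\frac14e^{\lambda\|\operatorname{Re}w\|}$. Since $N\lambda>A+\lambda$, the function

$$h(w)=F(w)\,H(w)^{-N}\exp\Big(\eta\sum_jw_j\Big)$$

is holomorphic on $T_\theta$ and bounded there by $Ce^{-c\|\operatorname{Re}w\|}$ for some $c>0$.

**Fourier decomposition.** Let $\hat h(\omega)=(2\pi)^{-m}\int_{\mathbb R^m}h(x)e^{-i\omega\cdot x}dx$. Shifting the contour in the direction $t$ gives $|\hat h(\omega)|\le Ce^{\omega\cdot t}$ whenever $\|t\|<\theta$.

For $\omega\ne0$, put

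$$\omega_0=-\sum_{j\ge1}\omega_j,\qquad S=\{0\le j\le m:\omega_j>0\},\qquad\tau=\sum_{j\in S}\omega_j=\tfrac12\sum_{j=0}^m|\omega_j| .$$

Both $S$ and its complement are nonempty. Fix $\theta'\in(\pi/\beta,\theta)$ and take $t_j=\theta'(\mathbb 1_S(0)-\mathbb 1_S(j))$. Then $\|t\|=\theta'$ and $\omega\cdot t=-\theta'\tau$, so

$$|\hat h(\omega)|\le Ce^{-\theta'\tau}. \tag{6}$$

Fourier inversion at $w=\log\gamma$ now yields

$$f(\gamma)=H(w)^N\int\hat h(\omega)\prod_{j=0}^mz_j^{-\eta+i\omega_j}\,d\omega. \tag{7}$$

**Reduction to two linear forms.** We use the classical Dirichlet integral, also known as Feynman parametrization (Carlson, 1977; see Henkin and Shananin, 1990, for related representations by reciprocals of linear forms). For a nonempty index set $J$, numbers $\alpha_j$ with $\operatorname{Re}\alpha_j>0$, and $\bar\alpha=\sum_{j\in J}\alpha_j$,

$$\prod_{j\in J}z_j^{-\alpha_j}=\frac{\Gamma(\bar\alpha)}{\prod_{j\in J}\Gamma(\alpha_j)}\int(a\cdot z)^{-\bar\alpha}\prod_{j\in J}a_j^{\alpha_j-1}\,da,$$

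where the integral is over probability vectors on $J$.

Apply this with $\alpha_j=\eta-i\omega_j$ to $J=S$ and to $J=S^c$. Let $a$ and $b$ be independent Dirichlet$(\eta,\dots,\eta)$ vectors on these two sets. Then

$$\prod_{j=0}^mz_j^{-\eta+i\omega_j}=c_Sc_{S^c}\,\mathbb E\Big[\chi\,\Big(\frac{a\cdot z}{b\cdot z}\Big)^{i\tau}\Big(\frac{z_0}{a\cdot z}\Big)^{|S|\eta}\Big(\frac{z_0}{b\cdot z}\Big)^{|S^c|\eta}\Big], \tag{8}$$

where $\chi=\prod_{j\in S}a_j^{-i\omega_j}\prod_{j\notin S}b_j^{-i\omega_j}$ has modulus one and

$$c_J=\frac{\Gamma\big(|J|\eta-i\sum_{j\in J}\omega_j\big)}{\Gamma(|J|\eta)}\prod_{j\in J}\frac{\Gamma(\eta)}{\Gamma(\eta-i\omega_j)} .$$

By Stirling's formula, for fixed $x>0$, $|\Gamma(x+iy)|$ is within constant factors of $(1+|y|)^{x-1/2}e^{-\pi|y|/2}$. Within each of $S$ and $S^c$, no two $\omega_j$ have opposite signs, so the exponential factors cancel. Hence

$$|c_Sc_{S^c}|\le C(1+\tau)^C. \tag{9}$$

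**The program.** Let $\delta=\theta'-\pi/\beta>0$. The outermost query samples $\omega$ from the density $p(\omega)\propto e^{-\delta\tau}$ and then samples $a$ and $b$. It forms conditionally independent unbiased estimates of the following factors.

* The imaginary power in (8) takes two calls, by Lemma 2(ii).
* The two real powers in (8) take one call each, by Lemma 2(i).
* Each of the $N$ copies of $H$ takes one call. Pick $(j,l)$ uniformly, estimate $(z_j/z_l)^\lambda$ by Lemma 2(i), and multiply by $(m+1)^2$.

The query multiplies these estimates by $\hat h(\omega)c_Sc_{S^c}\chi/p(\omega)$ and returns the real part of the product.

The real exponents used range over a finite subset of $(0,\beta/3]$. So (6), (9) and Lemma 2 give

$$\mathbb E[R^2]\le C\int(1+\tau)^Ce^{-2\theta'\tau}e^{2\pi\tau/\beta}e^{\delta\tau}d\omega=C\int(1+\tau)^Ce^{-\delta\tau}d\omega<\infty .$$

Fubini's theorem with (7) and (8) then gives $\mathbb E[R]=f(\gamma)$. The number of calls is $N+4\le6+4A/K$. ∎

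### A.5 PROOFS OF THE COROLLARIES

*Corollary 1.* The first assertion is immediate from Theorem 1. The second follows from $\theta(f)\ge\pi/K>\pi/(K+1)$. For the third, $f(\gamma)=1/(1+\gamma^{K-1/2})$ has aperture $\pi/(K-\frac12)$. It is therefore encoded with any limits of gain $K$, and with none of smaller gain. ∎

*Corollary 2.* In the proof of Lemma 1, take $\mu^*$ to be the coin with log odds $c-\delta$. With cells $\{0\}$ and $\{1\}$ and $s=(0,2\delta)$, the law $\mu_s$ is the coin with log odds $c+\delta$. Differences $\ell(\cdot;x)-\ell(\cdot;x')$ at layer $1$ are $K$-regular, so they have modulus at most $2K\delta$ at $s$. The log odds of any event therefore change by at most $2K\delta$. Hence one of the two error probabilities is at least $\sigma(-K\delta)$.

Conversely, replace $(1,X)$ by $(1-X,X)$ in Lemma 2(iii). This gives a bit with log odds $\beta(\operatorname{logit}p-c)$, with $\beta$ equal or arbitrarily close to $K$. Its error probability is at most $\sigma(-\beta\delta)$. ∎

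### A.6 PROOF OF THEOREM 2

Clearly 2 implies 1. To see that 1 implies 3, run the argument of Section A.2 with $\theta<\pi/(2k_0K)$. By (5) and the last assertion of Lemma 1, the extension has positive real part.

Now assume 3. Then $\log F$ is holomorphic on $T_\theta$ with $|\operatorname{Im}\log F|<\pi/2$. For real $x,t$ with $\|t\|\le\theta/2$, Borel–Carathéodory on $|\zeta|<2$ gives

$$|\log F(x+\zeta t)-\log F(x)|\le\pi\qquad(|\zeta|\le1).$$

Chaining real steps and then one imaginary step shows that

$$|F(w)|\le Ce^{2\pi\|\operatorname{Re}w\|/\theta}\qquad\text{when }\|\operatorname{Im}w\|\le\theta/2. \tag{10}$$

Choose an integer $k>4\pi/\theta$. For real $u$, let $\Psi(u)$ be the average of $F(u+it)$ over $t\in[-\pi/k,\pi/k]^m$. On this cube $\|t\|<\theta/2$. By Schwarz reflection, $\Psi(u)$ is also the average of $\operatorname{Re}F(u+it)$, so it is positive. We claim that, for real $w$,

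$$F(w)=\int_{\mathbb R^m}\Psi(u)\prod_{j=1}^mk\,\sigma'\big(k(w_j-u_j)\big)\,du. \tag{11}$$

This is a form of the complex inversion formula for the Stieltjes transform (Hirschman and Widder, 1955), and we include its proof. For $m=1$, let $\Phi$ be a primitive of $F$. Integrate

$$\frac{k^2\,\Phi(\zeta)}{4\sinh^2(k(\zeta-w)/2)}$$

counterclockwise around the strip $|\operatorname{Im}\zeta|\le\pi/k$. The ends contribute nothing, by (10). The only pole is at $w$, with residue $F(w)$. At $\zeta=u\pm i\pi/k$, the integrand equals $-k^2\Phi(\zeta)\sigma'(k(w-u))$. Since $\Phi(u+i\pi/k)-\Phi(u-i\pi/k)=2\pi i\,\Psi(u)/k$, we obtain (11).

This calculation does not require $F$ to be real on the real axis. For general $m$ we may therefore apply it to one coordinate at a time, with (10) justifying Fubini's theorem.

Finally, take the depth-one gate of slope $k$. Draw independent Cauchy variables $U_j$ with density $q$. Call the gate twice at $(e_j,e_0,kU_j)$ to obtain $G_j,G_j'$, and return

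$$R=\Psi(U)\prod_{j=1}^m\frac{k\,G_j(1-G_j')}{q(U_j)}\ge0 .$$

By (11), $\mathbb E[R]=f(\gamma)$. ∎

### A.7 PROOF OF THEOREM 3

**Construction.** Working backwards, we build a procedure of depth $D-d$ that takes a handle to $y^{(0:d-1)}$ and returns a nonnegative variable with mean $\gamma_d$. For $d=D$, it makes one draw. For $d<D$, it extends the history once and runs the depth-one nonnegative encoding of $f_d$, replacing each draw by the procedure for $\gamma_{d+1}$. That procedure has an admissible output law. Its top layer does no conditioning, so this layer can be placed directly inside the gate. The depth rises by one and the calls remain bounded.

**Lower bound.** We remove one layer at a time, in the spirit of restriction arguments for circuits (Furst et al., 1984). The tool is a pair of moment-matched distributions, familiar from statistical lower bounds (Lepski et al., 1999).

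A *tree* of height $0$ is a coin with bias $p\in(0,1)$. A tree of height $r$ is a finitely supported distribution over trees of height $r-1$. Take a nonconstant affine function $\psi:(0,1)\to(0,\infty)$ and functions $g_1,\dots,g_n:(0,\infty)\to(0,\infty)$ that are polynomial on no interval. Define

$$V(p)=\psi(p),\qquad V(\nu)=\mathbb E_{c\sim\nu}\big[g_r(V(c))\big]\quad\text{for $\nu$ of height }r .$$

We claim that no bounded program with $n\ge1$ layers, all allowed to condition, has mean output $V$ on every tree of height $n$. A program of depth $D-1$ has $D$ layers, so the theorem is the case $n=D$, $\psi(p)=p$, $g_r=f_{D-r}$. Here we use that an analytic non-polynomial function is polynomial on no interval.

Suppose such a program exists, and that its innermost queries make at most $k$ draws. Since $g_1\circ\psi$ is not a polynomial, it has a nonzero divided difference of order $k+1$ at some $k+2$ points of $(0,1)$. This divided difference is a signed measure that annihilates polynomials of degree at most $k$. Its normalized positive and negative parts $\nu_0,\nu_1$ thus have equal moments up to order $k$, but give different means to $g_1\circ\psi$. With $\nu_p=(1-p)\nu_0+p\nu_1$, the function $\tilde\psi(p)=V(\nu_p)$ is positive, affine and nonconstant.

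Given a tree $T$ of height $n-1$, form $T^+$ by replacing each coin $p$ with $\nu_p$. Then $V(T^+)$ is the value of $T$ under $\tilde\psi,g_2,\dots,g_n$. We can run the program on $T^+$ using draws from $T$. To draw from $\nu_p$, toss the coin $p$ to obtain a bit $e$, and then sample a bias from $\nu_e$. A handle to a coin of $T^+$ is stored as its bias, so tossing that coin needs no draw.

Now fix an input to an innermost query. Call its own random choices and observed tosses its *transcript*. The transcript determines which draws are made, the weight, and which values and handles are returned. The weighted joint law of the transcript and the newly drawn trees is a product of three terms:

* a factor determined by the transcript and the known parts of the input, including the stored biases of input coins;
* the prior law of the newly drawn trees, including the bits $e$;
* a factor $x^{n_1}(1-x)^{n_0}$ for each newly drawn coin of bias $x$ that shows $n_1$ ones and $n_0$ zeros.

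Since $n_0+n_1\le k$, integrating the last factor against $\nu_e$ gives a number that does not depend on $e$. After normalization, the transcript therefore has a known law that does not involve $T$. Given the transcript, the new trees of positive height and the bits $e$ keep their prior law. Given these as well, the new biases are independent, with the known laws proportional to $x^{n_1}(1-x)^{n_0}\nu_e(dx)$.

We can thus sample the query's output, including any returned handles, using at most $k$ draws from $T$ and no conditioning.

If $n=1$, the output $R$ is a function of the transcript, so its mean does not depend on $p$. This contradicts $\mathbb E[R]=\tilde\psi(p)$. If $n>1$, we place the sampler just described inside the layer above. The result is a bounded program with $n-1$ layers for $\tilde\psi,g_2,\dots,g_n$, which is impossible by induction. ∎
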